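# EXACT EXPONENTS IN ALGORITHM-BASED PRIMAL ERROR BOUNDS FOR CONVEX POLYNOMIAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov and Solodov bounded the primal error of augmented Lagrangian and Lagrangian relaxation iterates by the square root of a computable residual, assuming second-order sufficiency. We determine how far this can be improved when the objective and the inequality constraints are convex polynomials, the equality constraints are affine, and the solution is unique and has a Lagrange multiplier. For the exact method of multipliers, with uniquely solvable subproblems and penalty parameters bounded away from zero, the bound holds with no second-order condition and with the exponent $\theta=\prod 2/(d_i-1)$. The product is over the degrees $d_i>2$ of the problem functions; in particular, the bound is Lipschitzian for quadratic data. For every list of even degrees greater than two, we construct a problem on which $\theta$ is attained from almost every starting point and for all such penalty parameters. Under second-order sufficiency the worst-case exponent is exactly $\max\{\theta,1/2\}$, even with the Mangasarian–Fromovitz constraint qualification. The exponent $\theta$ is also exact for Lagrangian relaxation with uniquely solvable subproblems, bounded dual iterates and vanishing residuals.

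**Key words.** Error bound, augmented Lagrangian, Lagrangian relaxation, convex polynomial, Hölder exponent, sensitivity.

**AMS subject classifications.** 90C25, 90C30, 90C31, 65K05

## 1 Introduction

This paper is concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } F(x)=0,\ G(x)\le 0, \tag{1.1}$$

with $f:\mathbf R^n\to\mathbf R$, $F:\mathbf R^n\to\mathbf R^l$ and $G:\mathbf R^n\to\mathbf R^m$. We write $p=(\lambda,\mu)\in\mathbf R^l\times\mathbf R^m_+$ for the dual variables,

$$L(x,p)=f(x)+\langle\lambda,F(x)\rangle+\langle\mu,G(x)\rangle$$

for the Lagrangian, and $\mathcal M(\bar x)$ for the set of Lagrange multipliers at a solution $\bar x$. Norms without a subscript are Euclidean.

An iterate $x^k$ of the method of multipliers, or of Lagrangian relaxation, solves a copy of (1.1) whose right-hand sides have been perturbed. The size $\delta_k$ of the perturbation is known to the algorithm. Izmailov and Solodov [11] used this fact to obtain *algorithm-based* error bounds

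$$\|x^k-\bar x\|=O(\delta_k^{\,e}), \tag{1.2}$$

which need to hold only along the iterates. Their principal assumption is the second-order sufficient condition (SOSC)

$$\forall\,\xi\in\mathcal C(\bar x)\setminus\{0\}\ \ \exists\,p\in\mathcal M(\bar x):\quad \Big\langle\frac{\partial^2L}{\partial x^2}(\bar x,p)\xi,\xi\Big\rangle>0, \tag{1.3}$$

where $\mathcal C(\bar x)$ is the critical cone. By [11, Theorem 3.1], if SOSC holds, the penalty parameters are bounded away from zero, the dual iterates are bounded and $x^k\to\bar x$, then the method of multipliers satisfies (1.2) with $e=1/2$. An example in [11], which violates constraint qualifications and whose subproblems have several solutions, shows that $1/2$ cannot be increased in general.

This leaves open when the structure of the problem allows a larger exponent, and what remains of (1.2) without SOSC. We answer both questions under the following assumption.

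**(A)** *The mapping $F$ is affine, the functions $f,G_1,\dots,G_m$ are convex polynomials, $\bar x$ is the unique solution of (1.1), and $\mathcal M(\bar x)\ne\emptyset$.*

Let $d_0=\deg f$ and $d_i=\deg G_i$, where constants are assigned degree 1. By convexity, each $d_i$ is either 1 or even. Set

$$\tau(d)=\begin{cases}1,& d\le2,\\ 2/(d-1),& d\ge4,\end{cases}\qquad \theta=\prod_{i=0}^m\tau(d_i),\qquad \theta_0=\frac{\tau(d_0)}{d_1\cdots d_m}. \tag{1.4}$$

Consider the exact method of multipliers, with penalty parameters bounded away from zero and with uniquely solvable subproblems. Fix the list of those degrees that exceed 2, and allow any dimension and any number of functions of degree at most 2. We prove that the largest $e$ for which (1.2) always holds under (A) is as follows.

| Degrees exceeding 2 | Without SOSC | With SOSC |
|---|---|---|
| none | $1$ | $1$ |
| a single 4 | $2/3$ | $2/3$ |
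| any other list | $\theta<1/2$ | $1/2$ |

The lower bounds on the error are given in Theorems 3.2 and 3.3, and they concern actual trajectories of the method. Without SOSC, the exponent $\theta$ is attained on a problem satisfying the linear independence constraint qualification, from almost every starting point, however the penalty parameters are increased. With SOSC, the exponent $\max\{\theta,1/2\}$ is attained on a problem satisfying the Mangasarian–Fromovitz constraint qualification, from a set of starting points with nonempty interior.

The matching upper bound is Theorem 3.1. It also covers subproblems with several solutions: $\theta$ is then valid for the solution nearest to $\bar x$, and $\theta_0$ for an arbitrary one. Section 4 shows that $\theta$ is exact for Lagrangian relaxation too, when the subproblems are uniquely solvable, the dual iterates are bounded and $\delta_k\to0$.

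We now compare this with earlier work. Near a multiplier that serves all critical directions in (1.3), the natural residual of the Karush–Kuhn–Tucker system gives a Lipschitzian error bound [7, 8]. The local theory of the method of multipliers in [6, 10] needs such a multiplier, or a noncritical one, near the dual iterates. No assumption of this kind is made here.

Without second-order conditions, one can apply error bounds for convex inequalities to the system describing the solution set. For quadratic systems the exponent is $2^{-s}$, where $s$ is the degree of singularity [13]. For convex polynomials of degree at most $d$, explicit exponents were found in [3], and the sharp value $d^{-n}$ was recently obtained in [5]. These bounds are *algorithm-independent*, and they cannot give $\theta$. In the problem of Theorem 3.2, the exponent $\theta$ is at least $2^{m+1}$ times any exponent valid for the violation of that system or for the natural residual. For quadratic data, Example 3.1 has exponent $1$ along the iterates and at most $2^{-m}$ for the natural residual. Thus the advantage of algorithm-based bounds pointed out in [11] can be exponential in the number of constraints.

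## 2 Sensitivity Results for Convex Polynomial Systems

Let $g_0,\dots,g_q$ be convex polynomials on $\mathbf R^n$, and let

$$\Sigma(y)=\{x\in\mathbf R^n\mid g_i(x)\le y_i,\ i=0,\dots,q\}.$$

Up to the end of the proof of Theorem 2.1, $d_i$ denotes the degree of $g_i$, and $\theta$, $\theta_0$ are given by (1.4) with $q$ in place of $m$.

Lower semicontinuity of $\Sigma$ relative to its domain is classical; see [1, 2]. Assertion (i) below gives its rate at a fixed point. We are not aware of an earlier estimate with this exponent. In assertion (ii), the constraints contribute the factors $1/d_i$ familiar from [5, 13].

**Theorem 2.1** *Let $\bar x\in\Sigma(0)$. There exist $C,\varepsilon>0$ such that the following hold whenever $\|y\|\le\varepsilon$ and $\Sigma(y)\ne\emptyset$.*

*(i) $\operatorname{dist}(\bar x,\Sigma(y))\le C\|y\|^\theta$.*

*(ii) If $\Sigma(0)=\{\bar x\}$ and $g_0$ equals $y_0$ everywhere on $\Sigma(y)$, then $\|x-\bar x\|\le C\|y\|^{\theta_0}$ for all $x\in\Sigma(y)$.*

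We shall use Hoffman's lemma [9]: the distance from a point to the solution set of a consistent finite linear system is at most a constant times the violation of the system at that point, and the constant does not depend on the right-hand side.

We also need two lemmas. The first collects standard properties of convex polynomials. Its coefficient estimate is of the type used in [4].

**Lemma 2.1** *Let $r$ be a convex polynomial of degree at most $d$, with $r(0)=0$ and $r'(0)=0$, and let $H=r''(0)$. Then $Z=\{x\mid r(x)=0\}$ is a subspace, and $r(x)=r(Px)$, where $P$ is the orthogonal projector onto $Z^\perp$. Moreover, there is $\gamma>0$ such that for all $x,v\in\mathbf R^n$ and all $w$ with $\|w\|\le1$,*

$$r(w+v)-r(w)-\langle r'(w),v\rangle\ge\gamma\min\{\|Pv\|^2,\|Pv\|^d\}, \tag{2.1}$$

$$r(x)\ge\gamma\|Hx\|^2, \tag{2.2}$$

$$r((x+w)/2)\le(1/2-\gamma)\,r(x)+\|w\|^2/\gamma. \tag{2.3}$$

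**Proof.** The case $r\equiv0$ is trivial, so let $r\not\equiv0$. Since $r\ge0$, the set $Z$ is convex. If $\xi\in Z$, then $r$ vanishes on $[0,\xi]$, and hence on the line through this segment. Thus $Z$ is a subspace.

Suppose that $r$ is affine on a line $w+\mathbf R\xi$. Being nonnegative, it is constant there. The inequality

$$2r(x+t\xi)\le r(2x-w)+r(w+2t\xi)$$

shows that $r$ is bounded, and therefore constant, on every parallel line. This gives $r=r\circ P$. It also shows that $r$ is not affine on any line whose direction lies outside $Z$.

Consider the polynomials $\pi(t)=\sum_{j=2}^d\pi_jt^j$ that are convex on $[0,1]$. They satisfy $0\le\pi\le\pi(1)$ on $[0,1]$, so those with $\pi(1)=1$ form a compact set. On this set $\pi(2/3)<2/3$, because equality would force $\pi(t)=t$. Hence there are $C_1,\gamma_1>0$ such that all these polynomials satisfy

$$\max_j|\pi_j|\le C_1\pi(1),\qquad \pi(2/3)\le(2/3-\gamma_1)\pi(1). \tag{2.4}$$

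Take $\pi(t)=r(tx)$. The first inequality in (2.4) gives $\langle Hx,x\rangle\le2C_1r(x)$, which implies (2.2) since $H$ is positive semidefinite. The second gives (2.3), because

$$r((x+w)/2)\le\tfrac34r(2x/3)+\tfrac14r(2w).$$

Finally, for a unit vector $\xi\in Z^\perp$, write

$$r(w+t\xi)-r(w)-t\langle r'(w),\xi\rangle=\sum_{j=2}^d\pi_j(w,\xi)t^j.$$

The coefficients do not all vanish. By compactness, $\max_j|\pi_j(w,\xi)|$ is bounded away from zero over all such $\xi$ and all $\|w\|\le1$. Write $Pv=s\xi$ with $s\ge0$. Applying the first inequality in (2.4) to $\sum_j\pi_j(w,\xi)s^jt^j$ gives (2.1). ∎

Translate $\bar x$ to the origin, and write $g_i=\ell_i+r_i$, where $\ell_i$ is the affine part of $g_i$. Then $\ell_i(0)\le0$, and Lemma 2.1 applies to $r_i$. Let $P_i$ and $H_i$ be the corresponding matrices.

**Lemma 2.2** *Let $0\ne y^k\to0$, $x^k\in\Sigma(y^k)$, and $0<e_i\le\tau(d_i)$ for $i=0,\dots,q$. After passing to a subsequence, there exist a set $J\subset\{0,\dots,q\}$, numbers $\sigma_k$ with $\|y^k\|\le\sigma_k\le\|y^k\|^{e_0\cdots e_q}$, and points $w^k=O(\sigma_k)$, such that*

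$$\|P_ix^k\|=O(\sigma_k)\ \ (i\in J),\qquad \|P_ix^k\|/\sigma_k^{e_i}\to\infty\ \ (i\notin J), \tag{2.5}$$

*and such that $\hat x^k=(x^k+w^k)/2$ belongs to $\Sigma(y^k)$, with $g_i(\hat x^k)<y_i^k$ for $i\notin J$.*

**Proof.** We may assume that $\|y^k\|<1$. Start with $J=\emptyset$ and $\sigma_k=\|y^k\|$. If $\|P_ix^k\|/\sigma_k^{e_i}$ has a bounded subsequence for some $i\notin J$, pass to that subsequence, add $i$ to $J$, and replace $\sigma_k$ by $\sigma_k^{e_i}$. This does not decrease $\sigma_k$, and each index is added at most once. When the process stops, (2.5) and the bounds on $\sigma_k$ hold.

Passing to a further subsequence, split the indices outside $J$ into sets $K$ and $K'$ such that

$$r_i(x^k)=O(\sigma_k^2)\ \ (i\in K),\qquad r_i(x^k)/\sigma_k^2\to\infty\ \ (i\in K').$$

For $i\in J$ we also have $r_i(x^k)=r_i(P_ix^k)=O(\sigma_k^2)$. Consider the following linear system in $w$:

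$$\begin{aligned}
&P_iw=P_ix^k\ \ (i\in J), && H_iw=H_ix^k\ \ (i\in K),\\
&\ell_i(w)\le y_i^k-r_i(x^k)\ \ (i\in J\cup K),\qquad && \ell_i(w)\le y_i^k\ \ (i\in K').
\end{aligned}$$

The point $x^k$ solves it. By (2.2) and (2.5), its violation at $w=0$ is $O(\sigma_k)$. Hoffman's lemma therefore gives a solution $w^k=O(\sigma_k)$. We examine the three groups of indices for large $k$.

If $i\in J$, then $r_i(w^k)=r_i(x^k)$, so $g_i(w^k)\le y_i^k$. By convexity, $g_i(\hat x^k)\le y_i^k$.

Let $i\in K$, and put $v^k=x^k-w^k$ and $s_k=\|P_iv^k\|$. Note that $d_i\ge2$, since $P_i\ne0$. From (2.1) with $w=0$ we get $P_ix^k\to0$, and so $s_k\to0$. From (2.5) we get $s_k/\sigma_k^{\tau(d_i)}\to\infty$. As $\tau(d_i)(d_i-1)\le2$, it follows that

$$s_k^{d_i-1}/\sigma_k^2\to\infty.$$

The vector $r_i'(w^k)-H_iw^k$ is $O(\sigma_k^2)$ and lies in the range of $P_i$, while $H_iv^k=0$. Hence $\langle r_i'(w^k),v^k\rangle=O(\sigma_k^2s_k)$, and (2.1) yields

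$$r_i(x^k)-r_i(w^k)\ge\gamma s_k^{d_i}-O(\sigma_k^2s_k)>0.$$

Thus $g_i(w^k)<y_i^k$, and consequently $g_i(\hat x^k)<y_i^k$.

If $i\in K'$, then (2.3) gives

$$g_i(\hat x^k)\le\tfrac12g_i(x^k)+\tfrac12\ell_i(w^k)-\gamma r_i(x^k)+O(\sigma_k^2)<y_i^k.\qquad∎$$

**Proof of Theorem 2.1.** Suppose that (i) fails. Then there are $0\ne y^k\to0$ such that the least-norm points $x^k$ of $\Sigma(y^k)$ satisfy $\|x^k\|/\|y^k\|^\theta\to\infty$. Apply Lemma 2.2 with $e_i=\tau(d_i)$. Then $w^k=o(\|x^k\|)$, so $\hat x^k\in\Sigma(y^k)$ eventually has smaller norm than $x^k$. This is a contradiction.

Suppose that (ii) fails, so that $\|x^k\|/\|y^k\|^{\theta_0}\to\infty$ for some $0\ne y^k\to0$ as in (ii) and some $x^k\in\Sigma(y^k)$. Apply Lemma 2.2 with $e_0=\tau(d_0)$ and $e_i=1/d_i$ for $i\ge1$. Since $g_0(\hat x^k)=y_0^k$, we have $0\in J$. By (2.1) and (2.5), it follows that $r_i(x^k)/\sigma_k\to\infty$ for all $i\notin J$.

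The linear system

$$P_iv=0,\quad \ell_i(v)\le0\qquad(i\in J)$$

is solved by $v=0$, and its violation at $x^k$ is $O(\sigma_k)$. It therefore has a solution $x^k+h^k$ with $h^k=O(\sigma_k)$. The point $v^k=(x^k+h^k)/2$ solves it as well, so $g_i(v^k)\le0$ for $i\in J$. For $i\notin J$ and large $k$, (2.3) gives

$$g_i(v^k)\le-\gamma r_i(x^k)+O(\sigma_k)<0.$$

Hence $v^k\in\Sigma(0)=\{0\}$. Then $x^k=-h^k=O(\|y^k\|^{\theta_0})$, a contradiction. ∎

We return to problem (1.1). For $y=(y',z)\in\mathbf R^l\times\mathbf R^m$, let $S(y)$ be the solution set of

$$\text{minimize } f(x)\quad\text{subject to } F(x)=y',\ G(x)\le z. \tag{2.6}$$

Call a triple $(x,p,y)$ *compatible* if $x$ minimizes $L(\cdot,p)$ and

$$y=(F(x),z),\qquad z\ge G(x),\qquad \mu\ge0,\qquad \langle\mu,z-G(x)\rangle=0.$$

The passage from Lagrangian minimizers to (2.6) is the device used in [11, Propositions 3.1 and 4.1].

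**Corollary 2.1** *Assume (A), and let $\bar p\in\mathcal M(\bar x)$. If $(x,p,y)$ is compatible, then $x\in S(y)$, every point of $S(y)$ minimizes $L(\cdot,p)$, and*

$$-\langle\bar p,y\rangle\le f(x)-f(\bar x)\le-\langle p,y\rangle. \tag{2.7}$$

*For each $R>0$ there are $C,\varepsilon>0$ such that all compatible triples with $\|p\|\le R$ and $\|y\|\le\varepsilon$ satisfy*

$$\operatorname{dist}(\bar x,S(y))\le C\|y\|^\theta,\qquad \|x-\bar x\|\le C\|y\|^{\theta_0}.$$

**Proof.** For any $x'$ feasible in (2.6),

$$f(x')+\langle p,y\rangle\ge L(x',p)\ge L(x,p)=f(x)+\langle p,y\rangle.$$

This proves the first two assertions. The inequalities (2.7) follow from

$$f(\bar x)\le L(x,\bar p)\le f(x)+\langle\bar p,y\rangle,\qquad L(x,p)\le L(\bar x,p)\le f(\bar x).$$

Now apply Theorem 2.1 to $g_0=f-f(\bar x)$ and the components of $G$, $F$ and $-F$, with the right-hand side $(f(x)-f(\bar x),z,F(x),-F(x))$. By (2.7), this right-hand side is $O(\|y\|)$. The solution set of the system is $S(y)$, and the first inequality is an equality on it. The affine functions $\pm F_i$ change neither exponent. ∎

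## 3 Augmented Lagrangian

For $c>0$ and $p=(\lambda,\mu)$, put $y_c(x,p)=(F(x),\max\{-\mu/c,G(x)\})$, with the maximum taken componentwise. The augmented Lagrangian can be written in either of the forms

$$\begin{aligned}
L_c(x,p)&=f(x)+\frac1{2c}\big(\|p+cy_c(x,p)\|^2-\|p\|^2\big)\\
&=\max_{p'\in\mathbf R^l\times\mathbf R^m_+}\Big\{L(x,p')-\frac1{2c}\|p'-p\|^2\Big\},
\end{aligned} \tag{3.1}$$

where the maximum is attained only at $p'=p+cy_c(x,p)$. Let $X_k$ be the set of minimizers of $L_{c_k}(\cdot,p^k)$. The method of multipliers and its residual from [11] are given by

$$x^k\in X_k,\qquad y^k=y_{c_k}(x^k,p^k),\qquad p^{k+1}=p^k+c_ky^k,\qquad \delta_k=\|y^k\|. \tag{3.2}$$

We recall some standard facts about the convex case [12]. Assume (A). Stationarity of $x^k$ means that $\frac{\partial L}{\partial x}(x^k,p^{k+1})=0$, and it follows that $(x^k,p^{k+1},y^k)$ is compatible. By (2.7), $\langle p^{k+1}-\bar p,y^k\rangle\le0$ for every $\bar p\in\mathcal M(\bar x)$. Therefore

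$$\|p^{k+1}-\bar p\|^2+c_k^2\delta_k^2\le\|p^k-\bar p\|^2. \tag{3.3}$$

Moreover, for any $x\in X_k$,

$$L_{c_k}(x,p^k)\ge L(x,p^{k+1})-\tfrac12c_k\delta_k^2\ge L(x^k,p^{k+1})-\tfrac12c_k\delta_k^2=L_{c_k}(x^k,p^k),$$

and equality must hold throughout. Thus all points of $X_k$ produce the same $p^{k+1}$, and all of them minimize $L(\cdot,p^{k+1})$.

**Theorem 3.1** *Assume (A). Let $p^0\in\mathbf R^l\times\mathbf R^m_+$, and let $c_k\ge\bar c>0$ for all $k$. Then every $X_k$ is nonempty, $\{p^k\}$ is bounded, $\delta_k\to0$, and*

$$\operatorname{dist}(\bar x,X_k)=O(\delta_k^\theta),\qquad \|x^k-\bar x\|=O(\delta_k^{\theta_0}). \tag{3.4}$$

*In particular, $\|x^k-\bar x\|=O(\delta_k^\theta)$ if the subproblems are uniquely solvable. Under SOSC, each exponent can be replaced by its maximum with $1/2$.*

**Proof.** Let $\bar p\in\mathcal M(\bar x)$ and $y=y_c(x,p)$. Then $f(x)\ge f(\bar x)-\langle\bar p,y\rangle$, and hence

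$$L_c(x,p)=f(x)+\langle p,y\rangle+\tfrac c2\|y\|^2\ge f(\bar x)+\langle p-\bar p,y\rangle+\tfrac c2\|y\|^2.$$

On a level set of $L_c(\cdot,p)$, the vector $y$ is therefore bounded and $f$ is bounded above. So the convex function $\max\{f-f(\bar x),\|F\|,G_1,\dots,G_m\}$ is bounded above there. This function has bounded level sets, because $\bar x$ is its only minimizer. It follows that $X_k\ne\emptyset$.

By (3.3), $\{p^k\}$ is bounded and $\delta_k\to0$. If $x\in S(y^k)$, then

$$f(x)=f(x^k),\qquad F(x)=F(x^k),\qquad \max\{0,\mu^k+c_kG(x)\}\le\mu^{k+1}.$$

The first form of (3.1) then shows that $x\in X_k$. Hence (3.4) follows from Corollary 2.1. In particular $x^k\to\bar x$, and the last assertion follows from the result of [11] quoted in Section 1. ∎

We turn to the lower bounds. The exponent $\theta=1$ is attained in [11, Example 3.1], so only degrees of at least 4 need attention. For even $d\ge4$, define the polynomial of degree $d$

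$$h_d(u,v)=u^2(8-v+v^2)+(u^2+v^2)^{d/2}.$$

The term $-u^2v$ moves the minimizer in $v$ to a distance of order $|u|^{2/(d-1)}$ from zero. The other terms keep the function convex in $(u,v)$.

**Lemma 3.1** *The Hessian of $h_d$ is positive definite at every point except the origin. In particular, $h_d$ is strictly convex.*

**Proof.** Let $\rho=(u^2+v^2)^{1/2}>0$, $\omega=d\rho^{d-2}$ and $\chi=8-v+v^2$. The Hessian of $\rho^d$ dominates $\omega I$, so the Hessian of $h_d$ dominates

$$\begin{pmatrix}2\chi+\omega&2u(2v-1)\\2u(2v-1)&2u^2+\omega\end{pmatrix}.$$

The diagonal is positive, and the determinant exceeds $4u^2\chi+\omega^2-4u^2(2v-1)^2$. If $\rho\le1$, this quantity is nonnegative because $\chi-(2v-1)^2=7+3v-3v^2\ge1$. If $\rho\ge1$, it is nonnegative because

$$4u^2(2v-1)^2\le32u^2v^2+8u^2\le16\rho^4\le\omega^2.\qquad∎$$

Fix $m\ge0$ and even numbers $d_0,\dots,d_m\ge4$. Let $x=(u_0,\dots,u_{m+1},t_1,\dots,t_m)$, with the convention $t_{m+1}=0$. Consider (1.1) with

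$$\begin{aligned}
f(x)&=h_{d_0}(u_0,u_1)+t_1^{d_0},\qquad F(x)=u_0,\\
G_j(x)&=h_{d_j}(u_j,u_{j+1})+t_{j+1}^{d_j}-t_j,\qquad j=1,\dots,m.
\end{aligned} \tag{3.5}$$

Here $f\ge0$, and $f(x)=0$ forces $u_0=u_1=t_1=0$. The inequality constraints then force the remaining variables to vanish in turn. Thus $\bar x=0$ is the only solution. The constraint gradients at $\bar x$ are linearly independent, $\mathcal M(\bar x)=\{0\}$, and (A) holds.

The variables $t_j$ make each multiplier much smaller than the preceding one. As a result, each function passes an amplified error to the next, while its own minimization is almost unaffected by the later ones.

To make this precise, put

$$\omega_j=d_j(u_j^2+u_{j+1}^2)^{d_j/2-1},\qquad a_j=2(8-u_{j+1}+u_{j+1}^2)+\omega_j,\qquad b_j=2u_j^2+\omega_j$$

for $j=0,\dots,m$. The gradient of $h_{d_j}$ at $(u_j,u_{j+1})$ is $(a_ju_j,\ b_ju_{j+1}-u_j^2)$. We always have $a_j\ge15$, and $a_j\to16$ as $x\to0$.

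Let $\kappa\ge0$. Stationarity of $L(x,p)+\kappa\|x\|^2$ in the variables other than $u_0$ means that

$$\mu_{j-1}u_{j-1}^2=u_j(\mu_{j-1}b_{j-1}+\mu_ja_j+2\kappa),\qquad j=1,\dots,m+1, \tag{3.6}$$

$$\mu_j=d_{j-1}\mu_{j-1}t_j^{d_{j-1}-1}+2\kappa t_j,\qquad j=1,\dots,m, \tag{3.7}$$

where $\mu_0=1$ and $\mu_{m+1}=a_{m+1}=0$. Positive values of $\kappa$ will be needed only in Theorem 3.3. From now on, $C$ denotes a positive constant that may change from one occurrence to the next.

**Lemma 3.2** *Let $x$, $\mu\ge0$ and $\kappa\ge0$ satisfy (3.6) and (3.7). Suppose that $u_0\ne0$, and that $G_j(x)\le0$ for every $j\in\{1,\dots,m\}$ with $\mu_j=0$. Then*

*(i) $\mu_j>0$ and $t_j>0$ for $1\le j\le m$, and $0<u_j\le|u_{j-1}|^{\tau(d_{j-1})}$ for $1\le j\le m+1$.*

*There are $C,\varepsilon>0$, depending only on the degrees, such that if in addition $\|x\|\le\varepsilon$, $\eta\in[0,\varepsilon]$ and $G_j(x)\ge-\eta$ for all $j$, then*

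*(ii) $t_j\le C(u_j^2+\eta)$ for all $j$, and $\|\mu\|_\infty\le C(u_0^4+\eta^3+\kappa\|x\|)$;*

*(iii) $\|x\|\ge|u_0|^\theta/C$, provided that $\kappa=0$ and $\eta\le|u_0|^{3/4}$.*

**Proof.** (i) Suppose that $\mu_{j-1}>0$ and $u_{j-1}\ne0$, as is the case for $j=1$. By (3.6), $u_j>0$ and

$$u_{j-1}^2\ge u_jb_{j-1}\ge u_j^{d_{j-1}-1}. \tag{3.8}$$

Let $j\le m$. If $\mu_j=0$, then (3.7) gives $t_j=0$, so that $G_j(x)>0$, contrary to the hypothesis. Hence $\mu_j>0$, and (3.7) gives $t_j>0$. Induction proves (i).

(ii) For small $x$, (3.8) gives $u_{j+1}^{d_j}\le u_j^2$, and so $h_{d_j}(u_j,u_{j+1})\le Cu_j^2$. Since $G_j(x)\ge-\eta$, we obtain

$$t_j\le Cu_j^2+t_{j+1}^{d_j}+\eta.$$

If $t_{j+1}\le C(u_{j+1}^2+\eta)$, then $t_{j+1}^{d_j}\le C(u_j^2+\eta)$. Backward induction from $t_{m+1}=0$ proves the first estimate.

By this estimate, (3.7) and (3.8),

$$\mu_1\le C(u_1^2+\eta)^{d_0-1}+2\kappa\|x\|\le C(u_0^4+\eta^3)+2\kappa\|x\|.$$

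For $j\ge2$ and small $\varepsilon$, (3.7) gives $\mu_j\le\mu_{j-1}+2\kappa\|x\|$. The second estimate follows.

(iii) Let $d=d_{j-1}$. For $\kappa=0$, equations (3.6) and (3.7) give

$$u_{j-1}^2=u_j\big(b_{j-1}+d\,a_jt_j^{d-1}\big)\le Cu_j\big(u_{j-1}^2+u_j^{d-2}+t_j^{d-1}\big).$$

For small $\varepsilon$, the term $Cu_ju_{j-1}^2$ can be absorbed into the left-hand side. Using (ii), we obtain a constant $C_1$ such that

$$|u_{j-1}|^{\tau(d)}\le C_1(u_j+\eta).$$

Suppose that $|u_{j-1}|\ge|u_0|$, as is the case for $j=1$. Then $\eta\le|u_{j-1}|^{3/4}$, whereas $\tau(d)\le2/3$. For small $\varepsilon$, this implies

$$u_j\ge|u_{j-1}|^{\tau(d)}/(2C_1)\ge|u_{j-1}|.$$

By induction, $u_{m+1}\ge|u_0|^\theta/C$. ∎

**Theorem 3.2** *Apply the method (3.2) to problem (3.5), with any $\lambda^0\ne0$, any $\mu^0\ge0$, and any sequence $c_k\ge\bar c>0$. Then every subproblem has a unique solution, $0<\delta_k\to0$, and there is $C>0$ such that*

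$$\delta_k^\theta/C\le\|x^k-\bar x\|\le C\delta_k^\theta\qquad\text{for all large }k.$$

**Proof.** Let $a_0^k$ be the value of $a_0$ at $x^k$. Stationarity in $u_0$ and the update of $\lambda$ give

$$\lambda^{k+1}=-a_0^ku_0^k,\qquad \lambda^k=-(a_0^k+c_k)u_0^k. \tag{3.9}$$

By induction, $\lambda^k\ne0$ and $u_0^k\ne0$ for all $k$. In particular, $\delta_k>0$.

The pair $(x^k,\mu^{k+1})$ satisfies the hypotheses of Lemma 3.2(i) with $\kappa=0$, so $\mu^{k+1}>0$. Hence $L(\cdot,p^{k+1})$ is strictly convex, and $X_k=\{x^k\}$. Theorem 3.1 gives the upper bound, $\delta_k\to0$ and $x^k\to0$. By (3.7), also $\mu^k\to0$.

For the lower bound, set

$$\eta_k=\|\mu^k\|_\infty/c_k,\qquad \beta_k=\|\mu^k\|_\infty/|\lambda^k|,\qquad B=1+17/\bar c,$$

with $\eta_k=\beta_k=0$ if $m=0$. Since $\mu^{k+1}>0$,

$$G_j(x^k)=(\mu_j^{k+1}-\mu_j^k)/c_k\ge-\eta_k.$$

For large $k$, (3.9) gives $\eta_k\le B\beta_k|u_0^k|$. Lemma 3.2(ii) then yields

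$$\beta_{k+1}\le C\,\frac{(u_0^k)^4+\eta_k^3}{|u_0^k|}\le C|u_0^k|^3+CB\eta_k^2\beta_k.$$

As $u_0^k\to0$ and $\eta_k\to0$, it follows that $\beta_k\to0$. Consequently, both $\eta_k$ and $\|\mu^{k+1}\|/c_k$ are $o(|u_0^k|)$, and so $\delta_k/|u_0^k|\to1$. Lemma 3.2(iii) completes the proof. ∎

Let us compare this with algorithm-independent bounds for the same problem. In (3.5), take

$$p=0,\qquad u_0=\dots=u_m=0,\qquad u_{m+1}=\epsilon>0,$$

and choose $t_m,\dots,t_1$ so that $G(x)=0$. Then $\|x\|\ge\epsilon$, the point $x$ is feasible, and $f(x)=\epsilon^{d_0\cdots d_m}$. The natural residual is

$$\Big\|\Big(\frac{\partial L}{\partial x}(x,p),\,F(x),\,\min\{\mu,-G(x)\}\Big)\Big\|=d_0\,\epsilon^{(d_0-1)d_1\cdots d_m}. \tag{3.10}$$

Consider a bound valid near $(\bar x,0)$ in terms of this residual, or in terms of infeasibility and the objective gap. Its exponent can be at most

$$\frac1{(d_0-1)d_1\cdots d_m}\le2^{-(m+1)}\theta.$$

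We next show that SOSC yields nothing beyond the exponent stated in Theorem 3.1. With $f$ and $G$ from (3.5), add one variable and two constraints of degree at most 2:

$$\begin{array}{ll}\text{minimize}& f(x)+s\\ \text{subject to}& u_0=0,\quad G(x)\le0,\quad \|x\|^2-u_0-s\le0,\quad -s\le0.\end{array} \tag{3.11}$$

This does not change $\theta$, and the only solution is $(x,s)=(0,0)$. The direction with all $u_j=0$, all $t_j=1$ and $s=1$ verifies the Mangasarian–Fromovitz constraint qualification.

Write $p=(\lambda,\mu,\kappa,\nu)$, where $\kappa$ and $\nu$ correspond to the last two constraints. The multiplier set is

$$\{(\kappa,0,\kappa,1-\kappa)\mid0\le\kappa\le1\}.$$

Critical directions have zero $s$-component, so any one multiplier with $\kappa>0$ verifies SOSC. The trajectories below approach the remaining multiplier $\bar p=(0,0,0,1)$. Put

$$M(p)=\max\{\|\mu\|_\infty,\ \kappa,\ |\nu-1|\}.$$

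**Theorem 3.3** *For each $\bar c>0$ there are $\varepsilon_0,\beta>0$ with the following property. Apply the method (3.2) to problem (3.11), with any sequence $c_k\ge\bar c$ and any starting point in*

$$U=\{p\mid(\mu,\kappa,\nu)\ge0,\ -\varepsilon_0<\lambda<0,\ M(p)\le\beta|\lambda|\}.$$

*Then every subproblem has a unique solution, $0<\delta_k\to0$, and there is $C>0$ such that*

$$\delta_k^{\max\{\theta,1/2\}}/C\le\|(x^k,s^k)\|\le C\delta_k^{\max\{\theta,1/2\}}\qquad\text{for all large }k.$$

**Proof.** Let $B=1+17/\bar c$ and $\beta=1/(4B)$. Consider one iteration from $p\in U$ with $c\ge\bar c$. Denote its primal point by $(x,s)$, its new dual point by $p^+$, and its residual by $\delta$.

By (3.3) and Corollary 2.1, the quantities $\|p^+-\bar p\|$, $\delta$ and $\|(x,s)\|$ tend to zero with $\varepsilon_0$, uniformly in $p$ and $c$. We take $\varepsilon_0$ small throughout. The constants in the one-step estimates depend only on $\bar c$ and the degrees.

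Since $\nu^+>0$, we have $\nu^+=\nu-cs$. Stationarity in $s$ gives $\kappa^++\nu^+=1$. Together with stationarity in $u_0$ and the update of $\lambda$, this yields

$$s=\frac{\nu-1+\kappa^+}{c},\qquad \lambda^+=\kappa^+-\hat au_0,\qquad (\hat a+c)u_0=|\lambda|+\kappa^+, \tag{3.12}$$

where $\hat a=a_0+2\kappa^+\in[15,17]$. Thus $u_0>0$. With $\eta=M(p)/c$, we also have

$$\eta\le\beta Bu_0=u_0/4,\qquad s\ge-\eta.$$

Lemma 3.2(i), applied to $(x,\mu^+,\kappa^+)$, gives $\mu^+>0$. Hence $G_j(x)\ge-\eta$ for all $j$, and the rest of that lemma applies. The Lagrangian at $p^+$ is strictly convex in $x$ and independent of $s$, so $x$ is unique. Then $s$ is unique by (3.12).

We claim that

$$\|x\|\ge u_0^{\max\{\theta,1/2\}}/C,\qquad \kappa^+\le Cu_0^{3/2}. \tag{3.13}$$

If $\kappa^+=0$, this follows from Lemma 3.2(iii). If $\kappa^+>0$, the update of $\kappa$ gives

$$\|x\|^2=u_0+s+(\kappa^+-\kappa)/c\ge u_0-2\eta\ge u_0/2,$$

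which proves the first inequality. By this estimate and Lemma 3.2(ii), $u_0$ and all $t_j$ are at most $C\|x\|^2$. Hence $u_j\ge\|x\|/C$ for some $j\ge1$. For this index, (3.6) gives

$$\kappa^+\le C\mu^+_{j-1}u_{j-1}^2/\|x\|.$$

If $j=1$, the right-hand side is at most $Cu_0^{3/2}$. If $j\ge2$, Lemma 3.2(ii) bounds it by $C(u_0^3+\kappa^+\|x\|^2)$, and the last term can be absorbed into the left-hand side. This proves (3.13).

By (3.13), Lemma 3.2(ii) and the equality $|\nu^+-1|=\kappa^+$, we have $M(p^+)\le Cu_0^{3/2}$. By (3.12) and (3.13), we also have $\lambda<\lambda^+\le-14u_0$. Hence $p^+\in U$, and the argument applies at every iteration. Finally,

$$u_0\le\delta=\|p^+-p\|/c\le u_0+C\big(M(p)+M(p^+)\big)/c\le Cu_0.$$

The lower bound now follows from (3.13). The upper bound and $\delta_k\to0$ follow from Theorem 3.1. ∎

Theorems 3.1–3.3 establish the table in Section 1. We close the section with two simpler examples. The first shows the gap between the two kinds of bounds for quadratic data. The second shows that $\theta_0$ cannot be increased when an arbitrary subproblem solution is accepted.

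**Example 3.1** Let $x=(u,t_1,\dots,t_{m+1})$ and

$$f(x)=u^2+t_1^2,\qquad F(x)=u,\qquad G_j(x)=u^2+t_{j+1}^2-t_j,\quad j=1,\dots,m.$$

Assumption (A) holds with $\bar x=0$ and $\mathcal M(\bar x)=\{0\}$. With the convention $\mu_0^{k+1}=1$, the iterates satisfy

$$\lambda^k+c_ku^k=\lambda^{k+1}=-2u^k\sum_{j=0}^m\mu_j^{k+1},\qquad \mu_j^{k+1}=2\mu_{j-1}^{k+1}t_j^k,\quad j=1,\dots,m.$$

Let $\lambda^0\ne0$. Then $u^k\ne0$ for all $k$. If $j$ were the first index with $\mu_j^{k+1}=0$, we would have $t_j^k=0$ and $G_j(x^k)>0$, contradicting the update. So $\mu^{k+1}>0$, and the subproblems are uniquely solvable. For $c_k\ge\bar c>0$, Theorem 3.1 gives $\|x^k\|=O(\delta_k)$.

On the other hand, take $p=0$, $u=0$, $t_{m+1}=\epsilon$ and $t_j=t_{j+1}^2$. The natural residual, defined in (3.10), equals $2\epsilon^{2^m}$. The algorithm-independent exponent for this residual is therefore at most $2^{-m}$.

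**Example 3.2** Let $d_0,\dots,d_m\ge2$ be even, and set $h_2(u,v)=u^2+(v-u)^2$. Let $x=(u_0,\dots,u_{m+1})$ and

$$f(x)=h_{d_0}(u_0,u_1),\qquad F(x)=u_0,\qquad G_j(x)=u_{j+1}^{d_j}-u_j,\quad j=1,\dots,m.$$

Assumption (A) holds with $\bar x=0$. Take $\lambda^0<0$, $\mu^0=0$ and $c_k\ge\bar c>0$.

Let $(u_0^k,u_1^k)$ be the iterates for the problem without the inequality constraints. Then $u_1^k>0$, and $u_1^k\ge|u_0^k|^{\tau(d_0)}/C$ for large $k$. For $d_0\ge4$ this is Lemma 3.2 with $m=0$, and for $d_0=2$ we have $u_1^k=u_0^k>0$.

Define $u_{j+1}^k=(u_j^k)^{1/d_j}$ for $j=1,\dots,m$, so that $G(x^k)=0$. By induction, $x^k\in X_k$ and $\mu^{k+1}=0$. Hence $\delta_k=|u_0^k|>0$, while $\|x^k\|\ge\delta_k^{\theta_0}/C$ for large $k$.

## 4 Lagrangian Relaxation

In this section, $X_k$ is the set of minimizers of $L(\cdot,p^k)$, and $x^k\in X_k$. The residual of [11] is

$$\delta_k=\|(F(x^k),z^k)\|,\qquad z_i^k=\begin{cases}G_i(x^k),&\mu_i^k>0,\\ \max\{0,G_i(x^k)\},&\mu_i^k=0.\end{cases} \tag{4.1}$$

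The upper bound does not depend on how the dual points are produced.

**Theorem 4.1** *Assume (A). Let $\{p^k\}\subset\mathbf R^l\times\mathbf R^m_+$ be bounded, let $x^k\in X_k$, and suppose that the residuals (4.1) tend to zero. Then both estimates in (3.4) hold.*

**Proof.** With $y^k=(F(x^k),z^k)$, the triple $(x^k,p^k,y^k)$ is compatible. Corollary 2.1 gives $S(y^k)\subset X_k$ and the two estimates. ∎

We show that $\theta$ is attained on (3.5) by the subgradient method with a backtracking stepsize. Let

$$\varphi(p)=\inf_xL(x,p),\qquad \Omega=\{p\mid\lambda\ne0,\ \mu>0\}.$$

For $p\in\Omega$, the function $L(\cdot,p)$ is strictly convex and coercive. Its minimizer $x(p)$ satisfies $\lambda=-a_0u_0$, as well as (3.6) and (3.7) with $\kappa=0$. By Lemma 3.2(i), no coordinate of $x(p)$ vanishes. By Lemma 3.1, the Hessian of $L(\cdot,p)$ at $x(p)$ is then positive definite. The implicit function theorem shows that the concave function $\varphi$ is smooth on $\Omega$, with

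$$\varphi'(p)=(F(x(p)),G(x(p))).$$

In particular, $\delta_k=\|\varphi'(p^k)\|>0$ for $p^k\in\Omega$.

Set $p^{k+1}=p^k+\alpha_k\varphi'(p^k)$, where $\alpha_k$ is the largest of the numbers $1,1/2,1/4,\dots$ for which

$$p^{k+1}\in\Omega,\qquad \varphi(p^{k+1})\ge\varphi(p^k)+\tfrac12\alpha_k\delta_k^2,\qquad \delta_{k+1}\le\delta_k. \tag{4.2}$$

This is a projected subgradient step in which the projection is inactive.

**Theorem 4.2** *For problem (3.5) and any $p^0\in\Omega$, this method is well defined and its subproblems are uniquely solvable. Moreover, $\sum_k\alpha_k=\infty$, $p^k\to0$, $x^k\to\bar x$, $\delta_k\to0$, and*

$$0<\limsup_{k\to\infty}\|x^k-\bar x\|/\delta_k^\theta<\infty.$$

**Proof.** Consider a compact ball in $\Omega$ on which $\|\varphi''\|\le\Lambda$. If $p$ and $p^+=p+\alpha\varphi'(p)$ lie in this ball, then

$$\varphi'(p^+)=(I-\alpha Q)\varphi'(p),$$

where $Q$ is symmetric with eigenvalues in $[0,\Lambda]$. For $\alpha\le1/\Lambda$, this gives the third condition in (4.2), and Taylor's formula gives the second. Thus the stepsize is well defined, and it is bounded away from zero in a neighbourhood of each point of $\Omega$.

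Let $T_k=\sum_{i<k}\alpha_i$. We have $\lambda^{k+1}=(1-\alpha_k/a_0^k)\lambda^k$, with $a_0^k\ge15$ and $\alpha_k\le1$. Hence

$$|\lambda^k|\ge|\lambda^0|\exp(-T_k). \tag{4.3}$$

Suppose that $\{T_k\}$ is bounded. Since $\delta_k\le\delta_0$, the sequence $\{p^k\}$ converges to some $p^*$, and $\lambda^*\ne0$ by (4.3). As $\alpha_k\to0$, the point $p^*$ is not in $\Omega$. Let $j$ be the first index with $\mu_j^*=0$.

By $|u_0^k|\le\delta_0$ and Lemma 3.2(i), all $u_i^k$ are bounded, and hence so are the values of $a_i$ and $b_i$ at $x^k$. The equation $\lambda^k=-a_0^ku_0^k$ and (3.6) then show that $u_0^k,\dots,u_j^k$ stay away from zero. By (3.7), $t_j^k\to0$. Thus $G_j(x^k)>0$ for large $k$, so the positive sequence $\{\mu_j^k\}$ is eventually increasing. This contradicts $\mu_j^*=0$, and we conclude that $T_k\to\infty$.

Since $\varphi\le0$, (4.2) gives $\sum_k\alpha_k\delta_k^2<\infty$. As $\{\delta_k\}$ is nonincreasing, $\delta_k\to0$. Then $u_0^k\to0$, and all $u_j^k\to0$ by Lemma 3.2(i). Because $G(x^k)\to0$, backward induction gives $t_j^k\to0$. So $x^k\to0$, and the stationarity equations give $p^k\to0$. The upper limit in the statement is finite by Theorem 4.1.

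It remains to show that this limit is positive. Suppose that $u_0^k=o(\delta_k)$. Then $\lambda^k=o(\delta_k)$, and Lemma 3.2(ii) with $\eta=\delta_k$ gives $\mu^k=o(\delta_k)$. Put $\psi_k=-\varphi(p^k)\ge0$. By concavity and $\varphi(0)=0$,

$$\psi_k\le\|p^k\|\,\delta_k=o(\delta_k^2).$$

By (4.2), $\psi_{k+1}\le(1-3\alpha_k)\psi_k$ for large $k$. Hence $\psi_k=O(\exp(-3T_k))$.

On the other hand, evaluate $L(\cdot,p^k)$ at the point with $u_0=-\lambda^k/18$ and all other coordinates zero. There $G=0$, and $f\le9u_0^2$ for large $k$. Using (4.3), we obtain

$$\psi_k\ge(\lambda^k)^2/36\ge(\lambda^0)^2\exp(-2T_k)/36.$$

The two estimates for $\psi_k$ are incompatible, since $T_k\to\infty$.

Therefore $\delta_k=O(|u_0^k|)$ along some subsequence. Along it, Lemma 3.2(iii) eventually applies with $\eta=\delta_k$, and gives $\|x^k\|\ge\delta_k^\theta/C$. ∎
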